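\documentclass[a4paper]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\ind}{\mathbf 1}
\newcommand{\bfe}{\mathbf e}
\newcommand{\maC}{\mathcal C}

\title[Steady state under routing errors]{The Steady State of Exponential Parallel Server Systems with Errors in Workload-Based Routing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The \emph{join the shortest workload} (JSW) policy makes parallel queues behave like one pooled queue. Workloads usually have to be estimated, however, and so jobs are misrouted. We solve a system with such errors exactly, for Poisson arrivals of rate $\lambda$ and any number of exponential servers with rates $\mu_i$. The state $x_i$ of a server is its workload if it is busy, and minus its idle time otherwise. We show that if the vector of routing probabilities is the gradient of a function $\psi$ of the state, then
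\[
\exp\Big(\lambda\psi(x)-\sum_i\mu_ix_i^+\Big)
\]
is proportional to a stationary density whenever it is integrable. This covers additive errors in the $x_i$ with an arbitrary joint law, as well as errors in rank, provided that errors are i.i.d.\ across jobs and independent of the state. It does not cover the ``non-idling'' variants of these policies. We deduce exact stability regions under mild conditions, and a closed-form solution of every workload-based $\mathbf p$-allocation policy with identical servers. Finally, for $s$ unit-rate servers in the Halfin--Whitt regime and independent normal errors with standard deviation $\sigma_s$, we find the limit of the scaled stationary waiting time. It is that of the $M/M/s$ queue if and only if $\sigma_s=o(\sqrt{(\log s)/s})$.
\end{abstract}

\maketitle

\section{Introduction}

We study $s\ge2$ servers working in parallel, each with its own unlimited buffer. Jobs arrive in a Poisson stream, and each is assigned irrevocably to one server. Under the join the shortest workload (JSW) policy, a job is sent to the server that will run out of work first. With identical exponential servers the system is then an $M/M/s$ queue, whose performance is given by Erlang's delay formula.

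This reduction requires the dispatcher to identify the best server every time. Once it can err, the $s$ workloads interact and there is no longer a single queue to analyze. Moyal and Perry \cite{MP} modeled such errors by \emph{$\mathbf p$-allocation policies}, which choose the $i$th shortest queue with probability $p_i$. They gave a sufficient condition on $\mathbf p$ for stability at every subcritical load, and showed that errors can destabilize a subcritical system.

\subsection{Motivation and Goals}
As is stressed in \cite{MP}, errors are most natural under JSW, because a workload is seldom observable. The theorems there nevertheless concern queue lengths. The workload-based system, which has a continuous state space, is examined by simulation, and exact steady-state analysis is regarded as intractable even for queue lengths. This leaves open the quantitative question behind that paper: how much do routing errors cost?

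Our goal is to show that the workload-based system can be solved exactly when service times are exponential. Let $x_i$ be the time at which server $i$ will run out of work, or last did so, measured from the present. Suppose that a job sees the estimates $x_i+\xi_i$ and joins the server with the smallest one. The error vector $\xi$ is drawn afresh for each job, and its law is arbitrary, so errors may be biased, dependent across servers, or heavy tailed. We prove that, when $\lambda<\sum_i\mu_i$, the stationary density of $x$ is proportional to
\begin{equation}\label{intro}
\exp\Big(\lambda\,\E\big[\min_i(x_i+\xi_i)-\min_i\xi_i\big]-\sum_i\mu_ix_i^+\Big).
\end{equation}
The reason is that the routing probabilities form a gradient. Our main results are the following.
\begin{itemize}
\item Theorem \ref{thMain} gives the stationary density under any policy whose routing probabilities form a gradient, provided that this density can be normalized. Proposition \ref{propConverse} is a converse.
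\item Theorem \ref{thStab} gives the stability region for additive errors, rank errors and compatibility constraints combined, under a non-degeneracy condition and, when ranks can be wrong, a first-moment condition. Corollary \ref{corP} solves the workload-based $\mathbf p$-allocation policies for identical servers.
\item Theorem \ref{thHW} extends the Halfin--Whitt limit to independent normal errors. With $s$ unit-rate servers, errors affect the limit exactly when their standard deviation is not $o(\sqrt{(\log s)/s})$. At the critical scale a new explicit law appears.
\end{itemize}

Two restrictions should be kept in mind. First, an idle server has $x_i\le 0$, so it becomes more attractive the longer it idles. Without errors this is the familiar longest-idle-server rule. It has no effect on the ordered workloads under $\mathbf p$-allocation with identical servers, but under additive errors it is a modeling assumption. Second, we do not treat the non-idling policies of \cite{MP}, which err only when all servers are busy; see Remark \ref{remNI}.

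\subsection{Background: JSW without Errors}
Take $\xi=0$ and $\mu_i=1$ in \eqref{intro}, and integrate out all coordinates except the smallest one, $u$. The result is proportional to $e^{-(s-\lambda)u}$ for $u>0$, and to $e^{\lambda u}(1-u)^{s-1}$ for $u<0$. This is the integral form of Erlang's delay formula. If $(s-\lambda)/\sqrt s\to\gamma>0$, the probability of waiting converges to
\begin{equation}\label{HW}
\big(1+\gamma\Phi(\gamma)/\varphi(\gamma)\big)^{-1},
\end{equation}
and $\sqrt s$ times the wait of a delayed job is asymptotically exponential with rate $\gamma$ \cite{HW}. We call this limit of the scaled waiting time the \emph{Halfin--Whitt law}. It is the basis of square-root staffing.

\subsection{Notation}
We write $[s]=\{1,\dots,s\}$, $u^+=\max(u,0)$ and $u^-=\max(-u,0)$. The all-ones vector is $\bfe$, and $\bfe_A$ is the indicator vector of $A\subseteq[s]$. For a vector $x$, $x_{(r)}$ is its $r$th smallest entry, $x_{-i}$ is $x$ without its $i$th entry, and $(y,x_{-i})$ is $x$ with that entry replaced by $y$. We put $\mu(A)=\sum_{i\in A}\mu_i$ and $\mu\cdot x^+=\sum_i\mu_ix_i^+$. The standard normal density and distribution function are $\varphi$ and $\Phi$, and $\bar\Phi=1-\Phi$. A standard Gumbel variable $\Gamma$ has $\PP(\Gamma\le v)=\exp(-e^{-v})$. ``Almost everywhere'' (a.e.) refers to Lebesgue measure unless another measure is named.

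\subsection{Organization}
Section \ref{secLit} reviews earlier work and Section \ref{secModel} defines the model. The stationary distribution is derived in Section \ref{secMain}. Section \ref{secStab} treats stability regions and explicit examples, and Section \ref{secCost} treats the cost of estimation errors. Three technical lemmas are proved in Appendix \ref{app}.

\section{Related Literature}\label{secLit}

\paragraph{\emph{Product forms.}}
The closest exact result for queues is due to Adan and Weiss \cite{AW}. They found a product form for skill-based servers under first-come-first-served with assignment to the longest idle server. That system is equivalent to JSW among compatible servers, which is the case of our model in which each $\xi_i$ is $0$ or $\infty$. Related product forms cover the least loaded of $d$ sampled servers \cite{ABV}; see the survey \cite{GR}. In all of these models a job compares its eligible servers correctly, and this permits a central-queue description. We are not aware of an earlier exact solution with additive errors.

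For one exponential server with a workload-dependent arrival rate, a density of our form is classical; see \cite{BBBK}. Our gradient condition is a continuous analogue of the balance condition in insensitive load balancing \cite{BJP}. That choice probabilities under additive noise form a gradient is the Williams--Daly--Zachary theorem of discrete choice theory \cite{McF}.

\paragraph{\emph{Rank-based systems.}}
Independent exponential gaps were found by Pal and Pitman \cite{PP} for Brownian particles with rank-dependent drifts. Walzer and Williams \cite{WW} found them for particles that are selected by rank and make exponential jumps. Their process is workload-based $\mathbf p$-allocation with no drift and no idleness, so the gap structure in Corollary \ref{corP} extends theirs to the queue. For routing by queue-length rank, product forms are known for diffusion limits \cite{BBE}, and for a modified system that pauses at ties \cite{BBL}.

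\paragraph{\emph{Stability and imperfect information.}}
Stability conditions indexed by subsets of servers appear in \cite{FC} for partially accessible queues, and in \cite{LZ} for order-based policies with unequal servers. Comparison errors in the power-of-two policy are analyzed in a mean-field limit in \cite{BMV}. Routing with predicted service times is studied by simulation in \cite{MD}.

\section{The Model}\label{secModel}

Jobs arrive according to a Poisson process with rate $\lambda>0$. A job assigned to server $i$ needs an exponential service time with rate $\mu_i>0$, drawn independently after the assignment. Each server works in order of arrival. Let $X_i(t)$ be the workload of server $i$ at time $t$ if it is busy, and minus its elapsed idle time otherwise.

A \emph{policy} is a measurable map $q$ from $\R^s$ to the probability vectors on $[s]$. Between arrivals, every coordinate of $X$ decreases at unit rate. A job that finds the state $x$ joins server $i$ with probability $q_i(x)$, and $x_i$ is then replaced by $x_i^+$ plus the service time. The system is \emph{stable} if the law of $X(t)$ converges in total variation to a stationary distribution that does not depend on the initial state.

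In steady state we write $X$ for the state, and $J$ for a server drawn with the probabilities $q(X)$. Since arrivals are Poisson, the stationary waiting time is $W=X_J^+$.

\begin{definition}
We call $q$ a \textbf{potential policy} if $q=\nabla\psi$ a.e.\ for a Lipschitz function $\psi:\R^s\to\R$. We call $q$ \textbf{attentive} if there are $L,\epsilon>0$ such that $\sum_{j\in B}q_j(x)\ge\epsilon$ whenever $B\ne\emptyset$ and $x_j\le x_i-L$ for all $j\in B$ and $i\notin B$.
\end{definition}

Because $q(x)$ is a probability vector, a potential is nondecreasing in each coordinate and satisfies
\begin{equation}\label{shift}
\psi(x+t\bfe)=\psi(x)+t .
\end{equation}
Attentiveness only serves to make $X$ irreducible. Our model of errors is the following.

\begin{definition}
Let the jobs carry i.i.d.\ marks $(\xi,R)$, independent of everything else. Here $\xi\in(-\infty,\infty]^s$, the set of eligible servers is $\maC=\{i:\xi_i<\infty\}$, and $R\in\{1,\dots,|\maC|\}$. The \textbf{$(\xi,R)$-allocation policy} sends a job to the server with the $R$th smallest estimate $x_i+\xi_i$, ties being broken at random.
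\end{definition}

The joint law of the mark is arbitrary. The family includes:
\begin{itemize}
\item JSW with additive errors: $R=1$ and $\xi$ finite.
\item Workload-based $\mathbf p$-allocation: $\xi=0$ and $\PP(R=i)=p_i$.
\item Power-of-$d$ or skill-based routing with noisy comparisons: $R=1$, with $\maC$ the sampled or the compatible set.
\end{itemize}

\begin{lemma}\label{lemPot}
Every $(\xi,R)$-allocation policy is a potential policy, with
\[
\psi(x)=\E\big[(x+\xi)_{(R)}-\xi_{(R)}\big].
\]
It is attentive if
\begin{equation}\label{H}
\PP(R=1,\ \xi_i<\infty)>0\quad\text{for every } i\in[s].
\end{equation}
\end{lemma}

\begin{proof}
For a fixed mark, the function $x\mapsto(x+\xi)_{(R)}-\xi_{(R)}$ vanishes at $0$ and is $1$-Lipschitz for the maximum norm. Off finitely many hyperplanes, its gradient is the unit vector of the chosen server. Integrating against a test function and applying Fubini's theorem gives $\nabla\psi=q$ a.e.

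Under \eqref{H} we can choose $L$ and $\epsilon$ so that, for each $j$, the following event has probability at least $\epsilon$: $R=1$, $j\in\maC$, and $|\xi_i|<L/2$ for all $i\in\maC$. If $B$ is as in the definition of attentiveness and $j\in B$, the job joins $B$ on this event.
\end{proof}

\section{The Stationary Distribution}\label{secMain}

\subsection{The Main Result}
For a potential policy, define
\begin{equation}\label{f}
f(x)=\exp\big(\lambda\psi(x)-\mu\cdot x^+\big),\qquad x\in\R^s .
\end{equation}

\begin{theorem}\label{thMain}
Let $q$ be a potential policy.
\begin{enumerate}
\item[(i)] If $f$ is integrable, then $f/\int f$ is a stationary density of $X$.
\item[(ii)] If $f$ is integrable and $q$ is attentive, then the system is stable.
\item[(iii)] If $f$ is not integrable and $q$ is attentive, then $\max_iX_i(t)\to\infty$ in probability from every initial state.
\end{enumerate}
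\end{theorem}

Let $P_t$ be the transition kernel of $X$. The next lemma is proved in Appendix \ref{appIrr}.

\begin{lemma}\label{lemIrr}
Let $q$ be attentive.
\begin{enumerate}
\item[(a)] For $\kappa,h>0$ and $t\ge\kappa+L+h+1$ there is $c>0$ such that $P_t(x,dz)\ge c\,\ind\{z\in(-h,h)^s\}\,dz$ whenever $\max_ix_i\le\kappa$.
\item[(b)] For every $x$, the mass of the singular part of $P_t(x,\cdot)$ tends to $0$ as $t\to\infty$.
\end{enumerate}
\end{lemma}

We also use two standard facts about a Lebesgue-irreducible aperiodic Markov chain on $\R^s$ with kernel $P$. If it has an invariant probability $\pi$, then $P^n(x,\cdot)\to\pi$ in total variation for $\pi$-a.e.\ $x$ \cite[Theorem 4]{RR}. If it has none, then $P^n(x,D)\to0$ for every small set $D$ and every $x\in D$ \cite[\S18.2]{MT}.

\begin{proof}[Proof of Theorem \ref{thMain}]
Let $m$ be the measure with density $f$, finite or not. We first show that
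\begin{equation}\label{sub}
mP_t\le m,\qquad t\ge0 .
\end{equation}
Let $K$ be the kernel describing the effect of one arrival. The measure $mK$ has density
\begin{align}
k(x)&=\sum_i\ind\{x_i>0\}\int_{-\infty}^{x_i}(q_if)(y,x_{-i})\,\mu_ie^{-\mu_i(x_i-y^+)}\,dy\label{k}\\
&=e^{-\mu\cdot x^+}\sum_i\mu_i\ind\{x_i>0\}\int_{-\infty}^{x_i}(q_ie^{\lambda\psi})(y,x_{-i})\,dy .\notag
\end{align}
Now $\lambda q_ie^{\lambda\psi}=\partial_ie^{\lambda\psi}$ a.e. Hence $\lambda k\le rf$ a.e., where $r(x)=\sum_i\mu_i\ind\{x_i>0\}$. By \eqref{shift},
\[
e^{-\lambda u}f(x+u\bfe)=\exp\big(\lambda\psi(x)-\mu\cdot(x+u\bfe)^+\big),
\]
and the logarithmic derivative of this function of $u$ is $-r(x+u\bfe)$. Integrating over $[0,t]$, we obtain
\begin{equation}\label{duh}
e^{-\lambda t}f(x+t\bfe)+\int_0^t\lambda e^{-\lambda u}k(x+u\bfe)\,du\le f(x)\quad\text{for a.e. }x.
\end{equation}
Let $S_u$ be the kernel of the shift $x\mapsto x-u\bfe$, and let $P^{(n)}_t$ be $P_t$ restricted to the event of at most $n$ arrivals. Then $P_t^{(0)}=e^{-\lambda t}S_t$, and conditioning on the last arrival gives
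\[
P_t^{(n+1)}=e^{-\lambda t}S_t+\int_0^t\lambda e^{-\lambda u}P^{(n)}_{t-u}KS_u\,du .
\]
By induction and \eqref{duh}, $mP^{(n)}_t\le m$ for all $n$ and $t$. Letting $n\to\infty$ proves \eqref{sub}.

(i) If $m$ is finite, both sides of \eqref{sub} have the same mass, so they are equal.

(ii) By Lemma \ref{lemIrr}(a), the chain with kernel $P_1$ is Lebesgue-irreducible and aperiodic, and the sets $\{\max_ix_i\le\kappa\}$ are small. The same bound shows that a null set of an invariant probability is Lebesgue null. Thus $P_n(x,\cdot)$ converges to the normalization of $m$ for a.e.\ $x$, and by Lemma \ref{lemIrr}(b) for every $x$. The distance to a stationary distribution is nonincreasing in time, so convergence holds along real $t$ too.

(iii) Suppose that $P_1$ had an invariant probability $\pi$, and let $Q$ be the unit cube. As in (ii), $P_n(x,Q)\to\pi(Q)>0$ for a.e.\ $x$. By \eqref{sub} and Fatou's lemma, $m(Q)\ge m(\R^s)\pi(Q)=\infty$, which is false. Hence there is no invariant probability, and $\PP(\max_iX_i(n)\le\kappa)\to0$ for every $\kappa$ and every initial state. Finally, $X_i(t)\ge X_i(\lfloor t\rfloor)-1$.
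\end{proof}

The waiting-time distribution can be read from the marginals. Let $n_i(w)=\int f(w,x_{-i})\,dx_{-i}/\int f$ be the density of $X_i$. Integrating
\begin{equation}\label{score}
\partial_if=\big(\lambda q_i-\mu_i\ind\{x_i>0\}\big)f
\end{equation}
over $\{x_i\le w\}$ and summing over $i$ gives
\begin{equation}\label{wait}
\PP(W\le w)=\frac1\lambda\sum_i\big(n_i(w)+\mu_i\PP(0<X_i\le w)\big),\qquad w\ge0 .
\end{equation}

\subsection{Necessity of the Gradient Condition}
In \eqref{f}, the policy and the service rates enter through separate factors. Among policies that depend only on differences between servers, this forces the gradient condition.

\begin{proposition}\label{propConverse}
Fix $\lambda$, and let $q(x+t\bfe)=q(x)$ for all $x$ and $t$. Suppose there is a positive, locally Lipschitz function $g$ such that $g(x)e^{-\mu\cdot x^+}$ is proportional to a stationary density for every $(\mu_1,\dots,\mu_s)$ in a nonempty open set. Then $q$ is a potential policy.
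\end{proposition}

\begin{proof}
Put $f=ge^{-\mu\cdot x^+}$ and define $k$ by the first line of \eqref{k}. Testing stationarity against smooth functions supported in $(0,\infty)^s$ gives $\sum_i\partial_if-\lambda f+\lambda k=0$ a.e.\ on that orthant. That is,
\[
\sum_i\partial_ig(x)-\lambda g(x)+\sum_i\mu_i\Big(\lambda\int_{-\infty}^{x_i}(q_ig)(y,x_{-i})\,dy-g(x)\Big)=0 .
\]
The left side is affine in the service rates, and it vanishes a.e.\ for $s+1$ affinely independent choices of them. So the coefficient of each $\mu_i$ vanishes, and $\partial_ig=\lambda q_ig$ a.e.\ on the orthant. There $\psi=\lambda^{-1}\log g$ has gradient $q$ and satisfies \eqref{shift}. Extending $\psi$ by \eqref{shift} gives a potential on $\R^s$.
\end{proof}

\begin{remark}\label{remNI}
Up to null sets, JSW is the only potential policy that always chooses an idle server when there is one. Indeed, $\nabla\psi$ is invariant under shifts along $\bfe$, and almost every state can be shifted so that only its smallest coordinate is negative. This is why the non-idling policies of \cite{MP} are outside our scope.
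\end{remark}

\section{Stability Regions and Explicit Solutions}\label{secStab}

\subsection{The Stability Region}
For a $(\xi,R)$-allocation policy and $A\subseteq[s]$, let
\[
\tau(A)=\PP\big(|\maC\setminus A|<R\big).
\]
This is the probability that a job joins $A$ when the servers in $A$ are infinitely more loaded than the others.

\begin{theorem}\label{thStab}
Consider a $(\xi,R)$-allocation policy that satisfies \eqref{H}. If
\begin{equation}\label{stab}
\lambda\tau(A)<\mu(A)\quad\text{for every nonempty }A\subseteq[s],
\end{equation}
then the system is stable, and $f$ decays exponentially in $\|x\|_\infty$. Condition \eqref{stab} is also necessary for stability if $R\equiv1$, or if $\E\max_{i\in\maC}|\xi_i|<\infty$.
\end{theorem}

\begin{proof}
Let $\psi_\infty(x)$ be the expectation of the $R$th smallest of the numbers $x_i$, $i\in\maC$. By bounded convergence, $\psi(tx)/t\to\psi_\infty(x)$ as $t\to\infty$. These functions are all $1$-Lipschitz, so the convergence is uniform on compact sets. Put $A_u=\{i:x_i>u\}$. The $R$th smallest eligible coordinate exceeds $u$ exactly when $|\maC\setminus A_u|<R$. Therefore
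\begin{equation}\label{layer}
\mu\cdot x^+-\lambda\psi_\infty(x)=\int_0^\infty\big(\mu(A_u)-\lambda\tau(A_u)\big)du+\int_{-\infty}^0\lambda\big(1-\tau(A_u)\big)du .
\end{equation}
By \eqref{H}, $\tau(A)<1$ for $A\ne[s]$. Under \eqref{stab}, the right side of \eqref{layer} is thus at least $c\|x\|_\infty$ for some $c>0$. Hence $f(x)\le e^{-c\|x\|_\infty/2}$ outside a compact set, and Theorem \ref{thMain}(ii) applies.

Conversely, suppose that $\lambda\tau(A)\ge\mu(A)$ for some nonempty $A$. If $R\equiv1$, then $\psi(t\bfe_A)\ge t\,\PP(\maC\subseteq A)=t\tau(A)$ for $t\ge0$. Under the moment condition, $\psi-\psi_\infty$ is bounded and $\psi_\infty(t\bfe_A)=t\tau(A)$. In both cases $f$ is bounded away from $0$ on the ray $\{t\bfe_A:t\ge0\}$. Since $\log f$ is Lipschitz, the same holds on a tube around the ray. So $f$ is not integrable, and Theorem \ref{thMain}(iii) applies.
\end{proof}

For JSW with finite additive errors, $\tau(A)=0$ unless $A=[s]$. The system is then stable if and only if $\lambda<\sum_i\mu_i$, and we obtain \eqref{intro}. Since $\psi$ is concave when $R\equiv1$, this density is log-concave.

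\subsection{Workload-Based $\mathbf p$-Allocation Policies}
Let all servers have rate $\mu$, and put $\rho=\lambda/(s\mu)$. Let $\tau_0=0$ and $\tau_j=p_{s-j+1}+\dots+p_s$, the probability of joining one of the $j$ most loaded servers. Denote the workloads in decreasing order by $w_1\ge\dots\ge w_s$, set $w_{s+1}=0$, and let $N$ be the number of busy servers. The evolution of $(w_1,\dots,w_s)$ does not depend on how idle servers are ranked among themselves.

\begin{corollary}\label{corP}
For any probability vector $\mathbf p$, the ordered workloads have a limiting distribution if and only if $\lambda\tau_j<j\mu$ for all $j\in[s]$. In that case
\[
\PP(N=n)=\PP(N=0)\prod_{j=1}^n\frac{\lambda(1-\tau_{j-1})}{j\mu-\lambda\tau_j},\qquad n\in[s].
\]
Given $N=n$, the gaps $w_j-w_{j+1}$, $j\le n$, are independent and exponential with rates $j\mu-\lambda\tau_j$. Moreover,
\[
\E W=\sum_{j=1}^s\frac{\tau_j\,\PP(N\ge j)}{j\mu-\lambda\tau_j}.
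\]
\end{corollary}

\begin{proof}
Suppose first that $p_1>0$, so that \eqref{H} holds. Here $\tau(A)=\tau_{|A|}$ and $\psi=\psi_\infty$, so \eqref{layer} equals $-\log f$. Fix an ordering of the coordinates, with exactly $n$ of them positive. For $1\le j\le n$, the set $\{u>0:|A_u|=j\}$ has length $w_j-w_{j+1}$. For $n\le j<s$, let $h_j$ be the length of $\{u<0:|A_u|=j\}$. These $s$ lengths range over $(0,\infty)^s$ and form a coordinate system with unit Jacobian, in which
\[
f=\prod_{j=1}^ne^{-(j\mu-\lambda\tau_j)(w_j-w_{j+1})}\prod_{j=n}^{s-1}e^{-\lambda(1-\tau_j)h_j}.
\]
Integration and Theorem \ref{thMain} give the criterion and the law. The $j$th gap is part of a job's wait with probability $\tau_j$, which gives $\E W$.

Now let $d>1$ be the first index with $p_d>0$. The $d-1$ smallest workloads never jump, so they vanish after a finite time. The others form a system of $s-d+1$ servers with the vector $(p_d,\dots,p_s)$. The first case applies to it and gives the stated result, because $\tau_j=1$ for $j\ge s-d+1$.
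\end{proof}

The stability region is thus $\rho<\min_jj/(s\tau_j)$. It is all of $\rho<1$ exactly when $\tau_j\le j/s$ for all $j$, which is the generalized Schur-convex condition of \cite{MP}.

\begin{remark}
It is conjectured in \cite{MP} that queue-based and workload-based policies have the same stability region. For $\mathbf p$-allocation without the non-idling modification this is true. If $\lambda\tau_j<j\mu$ for all $j$, summation by parts shows that the sum of squared queue lengths, the Lyapunov function of \cite{MP}, has drift at most $-1$ outside a finite set. Suppose instead that $\lambda\tau_j\ge j\mu$, and let $S$ be the total length of the $j$ longest queues. It increases at rate at least $\lambda\tau_j$ and decreases at rate at most $j\mu$. A stationary law would then satisfy $\PP(S=n)\le\PP(S=n+1)$ for all $n$, which is impossible.
\end{remark}

\subsection{Logit Routing}
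If $R=1$ and the variables $-\beta\xi_i$ are independent standard Gumbel, where $\beta>0$, then $q_i(x)=e^{-\beta x_i}/\sum_je^{-\beta x_j}$. This policy interpolates between uniform routing and JSW.

\begin{corollary}
Under logit routing with $\lambda<\sum_i\mu_i$, the stationary density is proportional to $(\sum_je^{-\beta x_j})^{-\lambda/\beta}e^{-\mu\cdot x^+}$. If all rates equal $\mu$, then
\[
\PP(W>0)=1-\frac{s\int_\R\exp(\lambda y-e^{\beta y})\,z(y)^{s-1}\,dy}{\lambda\int_\R e^{\lambda y}z(y)^s\,dy},
\]
where $z(y)=\int_\R\exp(-e^{\beta(y-u)}-\mu u^+)\,du$.
\end{corollary}

\begin{proof}
A potential is $\psi(x)=-\beta^{-1}\log\sum_je^{-\beta x_j}$. For $a>0$, the integral $\int\exp(\lambda y-ae^{\beta y})\,dy$ is a constant times $a^{-\lambda/\beta}$. Hence
\[
f(x)\propto\int e^{\lambda y}\prod_j\exp\big(-e^{\beta(y-x_j)}-\mu_jx_j^+\big)\,dy .
\]
Now apply \eqref{wait} with $w=0$.
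\end{proof}

\section{The Cost of Estimation Errors}\label{secCost}

In this section $\mu_i=1$ for all $i$, and $\rho=\lambda/s<1$. We write
\[
\zeta(u)=\int_u^\infty e^{-v^+}dv=(1+u^-)e^{-u^+}.
\]
The function $\log\zeta$ is decreasing, concave and $1$-Lipschitz.

\subsection{A Bound at Every Load}
We first show that congestion does not amplify the cost of unbiased errors. Let $X^0$ and $W^0$ be the stationary state and waiting time under JSW, so that $W^0$ is the $M/M/s$ waiting time.

\begin{proposition}\label{propCost}
Let $X$ have density $f/\int f$ for a potential policy with integrable $f$. Then $\min_iX_i$ is stochastically smaller than $\min_iX^0_i$. In particular, under JSW with integrable, mean-zero additive errors,
\[
\E W\le\E W^0+\E\max_i(-\xi_i).
\]
\end{proposition}

\begin{proof}
By \eqref{shift}, the density of $\min_iX_i$ at $u$ is proportional to
\[
e^{\lambda u-u^+}\zeta(u)^{s-1}\sum_i\E\,e^{\lambda\psi(0,D_{-i})},
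\]
where the $D_j\ge0$ are independent with $\PP(D_j>d)=\zeta(u+d)/\zeta(u)$. Since $\zeta$ is log-concave, the $D_j$ decrease stochastically as $u$ increases. So the sum is nonincreasing in $u$. Under JSW the sum is constant. The ratio of the two densities is therefore nonincreasing, which proves the first claim.

If $i^*$ minimizes $X_i$, then $W\le X_{i^*}^++\xi_{i^*}-\xi_J$. Since $i^*$ is independent of the errors, $\E\xi_{i^*}=0$, and the second claim follows.
\end{proof}

\subsection{Normal Errors in the Halfin--Whitt Regime}
For independent $N(0,\sigma^2)$ errors, the extra term in Proposition \ref{propCost} is at most $\sigma\sqrt{2\log s}$. Waiting times in the Halfin--Whitt regime are of order $s^{-1/2}$, so this term is negligible when $\sigma=o(1/\sqrt{s\log s})$. The true threshold is larger by a factor of $\log s$.

\begin{theorem}\label{thHW}
Consider $s$ unit-rate servers under JSW with independent $N(0,\sigma_s^2)$ errors, $\sigma_s>0$, and let $W_s$ be the stationary waiting time. Suppose that, as $s\to\infty$,
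\[
\gamma_s:=\frac{s-\lambda_s}{\sqrt s}\to\gamma\in(0,\infty),\qquad\theta_s:=\sigma_s\sqrt{\frac{s}{\log s}}\to\theta\in[0,\infty].
\]
\begin{enumerate}
\item[(i)] If $\theta<\infty$, then $\sqrt s\,W_s\Rightarrow(U+\theta\Gamma)^+$ and $\PP(W_s>0)\to\PP(U+\theta\Gamma>0)$. Here $\Gamma$ is standard Gumbel, and $U$ is independent of $\Gamma$ with density proportional to
\begin{equation}\label{limit}
\exp\big(-\gamma u-V_\theta(u)\big),\qquad V_\theta(u)=\tfrac12\E\Big[\big((u+\theta\Gamma)^-\big)^2\Big].
\end{equation}
\item[(ii)] If $\theta=\infty$, then $\sqrt s\,W_s\to\infty$ in probability.
\end{enumerate}
\end{theorem}

The proof is given in \S\ref{secProof}. We first record the threshold.

\begin{corollary}\label{corThreshold}
In the system of Theorem \ref{thHW}, with $\gamma_s\to\gamma\in(0,\infty)$, the variables $\sqrt s\,W_s$ converge to the Halfin--Whitt law if and only if $\sigma_s=o(\sqrt{(\log s)/s})$.
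\end{corollary}

\begin{proof}
By passing to subsequences we may assume that $\theta_s\to\theta\in[0,\infty]$. For $\theta=0$, \eqref{limit} gives the delay probability \eqref{HW} and an exponential conditional wait with rate $\gamma$. For $0<\theta<\infty$, the density $h$ of $U+\theta\Gamma$ satisfies
\[
e^{\gamma v}h(v)\propto\E\exp\big(\gamma\theta\Gamma-V_\theta(v-\theta\Gamma)\big).
\]
This is strictly increasing in $v$, because $V_\theta$ is strictly decreasing. So the limiting wait of a delayed job is stochastically strictly larger than an exponential variable with rate $\gamma$. The case $\theta=\infty$ is Theorem \ref{thHW}(ii).
\end{proof}

\subsection{Proof of Theorem \ref{thHW}}\label{secProof}
We drop the index $s$ from $\lambda$ and $\sigma$, and put $\ell=\sqrt{\log s}$. The idea is to split $X_J$ into a level common to all servers and an offset. The law of the level is then identified by integration by parts, as in Stein's method.

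Call $Y:\R^s\to\R$ a \emph{level function} if it is nondecreasing in each coordinate and $Y(x+t\bfe)=Y(x)+t$. Such a function is Lipschitz, and its gradient is a.e.\ a probability vector.

\begin{lemma}\label{lemStein}
Let $Y$ be a level function, and let $g$ be a bounded $C^1$ function with bounded derivative. Then
\[
\E\Big[g'(Y(X))\Big(1+\sum_iX_i^-\partial_iY(X)\Big)\Big]=\E\big[g(Y(X))\,(s-\lambda-\lambda X_J^-)\big].
\]
In particular, $\E X_J^-=(s-\lambda)/\lambda$.
\end{lemma}

\begin{proof}
By \eqref{score},
\[
\sum_i\partial_i\big((1+x_i^-)f\big)=\Big(\lambda-s+\lambda\sum_iq_ix_i^-\Big)f\quad\text{a.e.}
\]
Multiply by $g(Y)$ and integrate by parts. There are no boundary terms, since $f$ decays exponentially by Theorem \ref{thStab}.
\end{proof}

The next two lemmas contain the estimates that are specific to normal errors. They are proved in Appendices \ref{appOffset} and \ref{appDensity}.

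\begin{lemma}\label{lemOffset}
Let $\theta<\infty$. For large $s$ there are level functions $Y_s$ with $|Y_s(x)-\min_ix_i|\le2\sigma\ell$ such that
\[
U_s=\sqrt s\,Y_s(X)\quad\text{and}\quad Z_s=\sqrt s\,\big(X_J-Y_s(X)\big)
\]
have the following properties.
\begin{enumerate}
\item[(a)] $\E[(Z_s^-)^2]$ is bounded in $s$.
\item[(b)] $\E[g(U_s)h(Z_s)]-\E[g(U_s)]\,\E[h(\theta\Gamma)]\to0$ for all bounded Lipschitz $g$ and $h$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lemDensity}
For $s\ge3$ and any $\sigma>0$, $X_J$ has a density bounded by $e^5\rho^{-1}\max(1,\ell/\sigma)$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thHW}]
(i) We have $\sigma\ell\to0$ and
\[
0\le\sum_iX_i^-\partial_iY_s(X)\le(\min_iX_i)^-\le U_s^-/\sqrt s+2\sigma\ell .
\]
Apply Lemma \ref{lemStein} to $y\mapsto g(\sqrt s\,y)$, where $g$ is $C^1$ and $g'$ has compact support. This gives
\begin{equation}\label{stein}
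\E g'(U_s)=\E\big[g(U_s)\big(\gamma_s-\rho(U_s+Z_s)^-\big)\big]+o(1).
\end{equation}

We show that $(U_s,Z_s)$ is tight. By Lemma \ref{lemOffset}(b), $Z_s\Rightarrow\theta\Gamma$. Next, $U_s^-\le(U_s+Z_s)^-+Z_s^+$ and $\E(U_s+Z_s)^-=\gamma_s/\rho$, so $U_s^-$ is tight. For the upper tail, take $g$ in \eqref{stein} equal to $0$ below $a>0$ and to $1$ above $2a$, with $0\le g'\le2/a$. Then
\[
\gamma_s\PP(U_s\ge2a)\le 2/a+\E(a+Z_s)^-+o(1)\le\big(2+\E[(Z_s^-)^2]\big)/a+o(1),
\]
and Lemma \ref{lemOffset}(a) shows that $U_s^+$ is tight.

Let $(U,Z)$ be a subsequential limit. By Lemma \ref{lemOffset}(b), $Z$ is independent of $U$ and distributed as $\theta\Gamma$. For compactly supported $g$, Lemma \ref{lemOffset}(a) gives the uniform integrability needed to pass to the limit in \eqref{stein}. Since $V_\theta'(u)=-\E(u+\theta\Gamma)^-$, we obtain
\[
\E g'(U)=\E\big[g(U)\big(\gamma+V_\theta'(U)\big)\big].
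\]
Thus $e^{\gamma u+V_\theta(u)}\PP(U\in du)$ has distributional derivative zero, and $U$ has the density \eqref{limit}. It follows that $\sqrt s\,X_J\Rightarrow U+\theta\Gamma$. The limit has no atom at $0$, so both assertions follow.

(ii) For $a,a'>0$, Markov's inequality and Lemmas \ref{lemStein} and \ref{lemDensity} give
\[
\PP(\sqrt s\,X_J\le a)\le\frac{\gamma_s}{\rho a'}+\frac{e^5(a+a')}{\rho\min(\sqrt s,\theta_s)} .
\]
Let $s\to\infty$, and then $a'\to\infty$.
\end{proof}

\section{Summary}

We considered parallel exponential servers with Poisson arrivals, and counted idle time as negative workload. Routing errors that are i.i.d.\ across jobs and independent of the state, whether additive or in rank, then make the routing probabilities a gradient. This yields the stationary density \eqref{f}. From it we obtained stability regions, a closed form for workload-based $\mathbf p$-allocation with identical servers, and a delay formula for logit routing.

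The two kinds of error have different effects. Errors in rank can shrink the stability region. Finite additive errors never do, and with identical servers the cost of unbiased ones is bounded uniformly in the load. Even so, large systems are sensitive to them. Under square-root staffing, independent normal errors change the limiting delay unless their standard deviation is $o(\sqrt{(\log s)/s})$ mean service times.

Our method does not apply to general service times, to non-idling policies, or to additive errors when all idle servers report zero workload. We have not determined whether the threshold of Corollary \ref{corThreshold} holds in those settings.

\appendix
\section{Remaining Proofs}\label{app}

\subsection{Proof of Lemma \ref{lemIrr}}\label{appIrr}
(a) Consider the event that there are exactly $s$ arrivals in $[0,t]$, at times $t_1<\dots<t_s$ in $[t-h-1,t-h]$. Its probability is positive and does not depend on $x$. Condition on these times and fix $z\in(-h,h)^s$.

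We choose distinct servers $i_1,\dots,i_s$ recursively. Let $x^k$ be the state with coordinates $z_i+t-t_k>0$ for $i\in\{i_1,\dots,i_{k-1}\}$, and $x_j-t_k\le-L$ for the other servers $j$. By attentiveness, one of the latter has $q_j(x^k)\ge\epsilon/s$. Call it $i_k$.

Suppose that, for each $k$, job $k$ joins server $i_k$ and has service time $z_{i_k}+t-t_k\in(0,2h+1)$. Then job $k$ finds the state $x^k$, and $X(t)=z$. So this sequence of assignments alone contributes at least $(\epsilon/s)^s\prod_i\mu_ie^{-\mu_i(2h+1)}$ to the conditional density of $X(t)$ at $z$.

(b) Almost surely, every server receives infinitely many jobs. Otherwise, with positive probability, some nonempty $B$ is exactly the set of servers that receive finitely many. On that event, the coordinates in $B$ eventually stop jumping and fall below $-L$. Every other server receives a job after that time, and from then on it stays at least $L$ above all of $B$. Each later job joins $B$ with conditional probability at least $\epsilon$. This contradicts the conditional Borel--Cantelli lemma.

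It remains to see that the law of $X(t)$ is absolutely continuous on the event that every server has received a job by time $t$. Condition on the arrival times, and fix one of the finitely many sequences of assignments. Restricted to that sequence, the law of the service times is dominated by a product of exponential laws. Once all service times are fixed except the last one at each server, $X(t)$ is a translate of the vector of those last service times. This proves the claim. \qed

\subsection{Conditioning on All Servers but One}\label{appCavity}
The last two proofs use a leave-one-out (cavity) argument in the setting of Theorem \ref{thHW}. Let $\xi_0,\xi_1,\dots$ be independent $N(0,\sigma^2)$ variables. For a vector $x$ with between $1$ and $s$ coordinates, put
\[
M_x=\min_j(x_j+\xi_j),\qquad G_x(u)=\lambda\,\E(M_x-u-\xi_0)^+ .
\]
The function $G_x$ is smooth and convex, and decreases strictly from $\infty$ to $0$.

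Let $X'=X_{-1}$ and $G=G_{X'}$. Up to an additive constant, $\lambda\psi(u,x')=\lambda\E M_{x'}-G_{x'}(u)$. Hence $\lambda q_1(u,X')=-G'(u)$. By Theorem \ref{thMain}, the conditional density of $X_1$ given $X'$ is
\begin{equation}\label{cond}
p(u)=e^{-G(u)-u^+}/z,\qquad z=\int e^{-G(u)-u^+}du .
\end{equation}
Let $\Gamma$ be standard Gumbel and independent of $X'$, so that $e^{-\Gamma}$ is exponential with rate $1$. Define $T$ by $G(T)=e^{-\Gamma}$. Then $\PP(T\le u\mid X')=e^{-G(u)}$, and so $z=\E[\zeta(T)\mid X']$.

Let $F(u,x')\ge0$ be symmetric in the coordinates of $x'$. By exchangeability and \eqref{cond},
\begin{equation}\label{palm}
\E F(X_J,X_{-J})=s\,\E[q_1(X)F(X_1,X')]=\E[D\,F(T,X')],\qquad D=\frac{e^{-T^+}}{\rho z}.
\end{equation}

\subsection{Proof of Lemma \ref{lemOffset}}\label{appOffset}
We treat two ranges of $\sigma$ separately. If $\sigma<s^{-1/2}\ell^{-2}$ along a subsequence, then $\theta=0$. Along it we take $Y_s(x)=\min_ix_i$. Then $Z_s\ge0$, and $\E Z_s\le\sqrt{2s}\,\sigma\ell\to0$ as in the proof of Proposition \ref{propCost}. This gives (a) and (b).

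From now on $s$ is large and $s^{-1/2}\ell^{-2}\le\sigma=O(\ell s^{-1/2})$. Implied constants do not depend on $s$ or on the state. Define $Y(x)$ by $G_x(Y(x))=1$. On $\R^s$ this is a symmetric level function, and we take it as $Y_s$. Put $Y'=Y(X')$ and $b=\sigma/\ell=\theta_s/\sqrt s$.

\smallskip
\emph{Step 1: crude bounds.}
Let $\underline x=\min_jx_j$. Jensen's inequality and $\E M_x\ge\underline x-\sqrt2\sigma\ell$ give the first bound below. Keeping only the smallest coordinate of $x$ gives the second:
\begin{equation}\label{crude}
G_x(u)\ge\lambda(\underline x-\sqrt2\sigma\ell-u),\qquad G_x(\underline x+d)\le s\sigma e^{-d^2/(4\sigma^2)}\quad(d\ge0).
\end{equation}
Since $\lambda\sigma\ell\to\infty$ and $\sigma<1$, it follows that $|Y(x)-\underline x|\le2\sigma\ell$.

Using \eqref{crude} and $\PP(T>u\mid X')\le G(u)$, we also get
\begin{equation}\label{Tbounds}
T\ge\underline X'-2\sigma\ell-e^{-\Gamma}/\lambda,\qquad\E[(T-\underline X')^+\mid X']\le3\sigma\ell .
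\end{equation}
Jensen's inequality gives $z\ge\exp(-\E[T^+\mid X'])$. Hence $D\le\rho^{-1}\exp(5\sigma\ell+e^{-\Gamma}/\lambda)$. This bound tends to $1$ in $L^2$, and $\E D=1$ by \eqref{palm}. Therefore
\begin{equation}\label{D}
\E|D-1|\to0\quad\text{and}\quad\E D^2=O(1).
\end{equation}
Finally, $T\ge Y'-4\sigma\ell-e^{-\Gamma}/\lambda$ by \eqref{Tbounds}. Since $\log\zeta$ is decreasing and $1$-Lipschitz, this gives $z\le2\zeta(Y')$.

\smallskip
\emph{Step 2: many servers lie near the level.}
Let $k=\lceil\sqrt s\,e^{-\ell}\rceil$. Call $x'\in\R^{s-1}$ \emph{crowded} if at least $k$ of its coordinates are at most $Y(x')+\sigma$. We claim that
\begin{equation}\label{crowd}
\PP(X'\text{ is not crowded})=O(\ell^2e^{-\ell}).
\end{equation}
For $u\ge Y'$ we have $G(u)\le1$, and so $p(u)\ge e^{-1-u^+}/(2\zeta(Y'))$. Consequently,
\begin{align*}
\PP(X_1\le Y'+\sigma\mid X')&\ge\sigma/(4e^2)&&\text{if }Y'\ge-1,\\
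\PP(X_1<0\mid X')&\ge1/(4e)&&\text{if }Y'<-1 .
\end{align*}
Integrating \eqref{score} shows that $\PP(X_1<0)=1-\rho$. Hence $\PP(Y'<-1)=O(s^{-1/2})$.

Consider the servers $i$ for which $X_{-i}$ is not crowded and $X_i\le Y(X_{-i})+\sigma$. There are at most $k$ of them. Indeed, if $i$ is the one with the largest $X_i$, then all the others are at most $Y(X_{-i})+\sigma$, so they number at most $k-1$. Taking expectations,
\[
k\ge s\,\frac{\sigma}{4e^2}\,\PP(X'\text{ is not crowded},\ Y'\ge-1).
\]
Since $k/(s\sigma)=O(\ell^2e^{-\ell})$, \eqref{crowd} follows.

\smallskip
\emph{Step 3: $G$ is nearly exponential.}
Fix a crowded $x'$. Write $y=Y(x')$ and $\omega=(y-M_{x'})/\sigma$, and let $\Lambda(t)=\int_t^\infty\bar\Phi$. For $|v|\le\ell$,
\[
G_{x'}(y+bv)=\lambda\sigma\,\E\Lambda(\omega+v/\ell).
\]
Let $H(v)$ be the part of the right side that comes from the event $\{|\omega-\ell|\le3\}$. We bound the other two parts.

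On $\{\omega>\ell+3\}$ we have $\Lambda(\omega+v/\ell)\le\varphi(\ell+2)\le s^{-1/2}e^{-2\ell}$. This event contributes $O(\ell e^{-2\ell})$.

On $\{\omega<\ell-3\}$, each of the $k$ or more servers with $x'_j\le y+\sigma$ has $\xi_j>-\sigma(\ell-2)$. Now $k\bar\Phi(\ell-2)$ is at least a constant times $e^\ell/\ell$. So this event has probability at most $\exp(-k\bar\Phi(\ell-2))\le s^{-4}$. By Step 1, $(M_{x'}-y-bv-\xi_0)^+$ has $L^2$ norm $O(\sigma\ell)$. By the Cauchy--Schwarz inequality, the event contributes $O(1/s)$.

Thus $G_{x'}(y+bv)=H(v)+O(\ell e^{-2\ell})$, and in particular $H(0)=1+O(\ell e^{-2\ell})$. The expansion of Mills' ratio gives $-(\log\Lambda)'(t)=t+O(1/t)$ as $t\to\infty$. Hence, when $|\omega-\ell|\le3$,
\[
\Lambda(\omega+v/\ell)=\Lambda(\omega)\exp\big(-v+O(|v|/\ell)\big).
\]
In particular, $H(v)$ is at least a constant times $e^{-\ell}$. It follows that both $H(v)$ and $G_{x'}(y+bv)$ are of the form
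\begin{equation}\label{expo}
\exp\Big(-v+O\Big(\frac{1+|v|}{\ell}\Big)\Big),\qquad|v|\le\ell .
\end{equation}

Now add a server at a position $t\ge y-\sigma$. When $|\omega-\ell|\le3$, it lowers the minimum only if its error is below $-\sigma(\ell-4)$. Therefore
\[
\big(1-\bar\Phi(\ell-4)\big)H(v)\le G_{(t,x')}(y+bv)\le G_{x'}(y+bv).
\]
So $G_{(t,x')}(y+bv)$ is also of the form \eqref{expo}, and
\begin{equation}\label{infl}
Y(t,x')=y+O(b/\ell)\qquad\text{for all }t\ge y-\sigma .
\end{equation}

\smallskip
\emph{Step 4: conclusion.}
By \eqref{palm}, the law of $(U_s,Z_s)$ is that of
\[
(\tilde U,\tilde Z)=\sqrt s\,\big(Y(T,X'),\ T-Y(T,X')\big)
\]
under the measure $D\,d\PP$. Let $\Omega_s$ be the event that $X'$ is crowded and $|\Gamma|\le\ell/2$. By \eqref{crowd}, $\PP(\Omega_s^c)=O(e^{-\ell/2})$.

On $\Omega_s$, the equation $G(T)=e^{-\Gamma}$ and \eqref{expo} at $v=\pm\ell$ show that $|T-Y'|\le b\ell=\sigma$. Applying \eqref{expo} again gives $(T-Y')/b=\Gamma+O((1+|\Gamma|)/\ell)$. Together with \eqref{infl}, this yields
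\[
\tilde U=\sqrt s\,Y'+O(1/\ell),\qquad\tilde Z=\theta_s\Gamma+O\big((1+|\Gamma|)/\ell\big)\qquad\text{on }\Omega_s .
\]
Since $\Gamma$ is independent of $Y'$, (b) follows from \eqref{D}.

For (a), Step 1 shows that always $\tilde Z^-\le2\sigma\ell\sqrt s=O(\ell^2)$. Hence
\[
\E[(\tilde Z^-)^4]=O\big(\E(1+|\Gamma|)^4+\ell^8e^{-\ell/2}\big)=O(1),
\]
and (a) follows from \eqref{D} and the Cauchy--Schwarz inequality. \qed

\subsection{Proof of Lemma \ref{lemDensity}}\label{appDensity}
Put $a=-G'$. By \eqref{cond} and \eqref{palm}, $X_J$ has density $\rho^{-1}\E[a(u)p(u)]$. Fix $X'=x'$, so that $a(u)=\lambda\E\bar\Phi((u-M_{x'})/\sigma)$, and let $\delta=\min(1,\sigma/\ell)$.

The hazard rate $\varphi(t)/\bar\Phi(t)$ is at most $1+t^+$, and $\ell\ge1$. So $\bar\Phi(t+1/\ell)\ge e^{-4}\bar\Phi(t)$ for $t\le2\ell$, while $\lambda\bar\Phi(t)\le1$ for $t>2\ell$. Hence $a(u+\delta)\ge e^{-4}(a(u)-1)$. Since $a$ is decreasing,
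\[
G(u)-G(u+\delta)\ge e^{-4}\delta\,(a(u)-1).
\]
Also, $z\ge e^{-G(u+\delta)}\zeta(u+\delta)\ge e^{-G(u+\delta)-u^+-1}$. Thus $p(u)\le\exp(2-e^{-4}\delta a(u))$. Maximizing over the value of $a(u)$ gives $a(u)p(u)\le e^5/\delta$. \qed

\begin{thebibliography}{99}

\bibitem{AW} I. Adan and G. Weiss, A skill based parallel service system under FCFS-ALIS --- steady state, overloads, and abandonments, \emph{Stochastic Systems} 4 (2014), 250--299.

\bibitem{ABV} U. Ayesta, T. Bodas and I. M. Verloop, On a unifying product form framework for redundancy models, \emph{Performance Evaluation} 127--128 (2018), 93--119.

\bibitem{BBE} S. Banerjee, A. Budhiraja and B. Estevez, Load balancing in parallel queues and rank-based diffusions, arXiv:2302.10317.

\bibitem{BBL} S. Banerjee, A. Budhiraja and E. Loeser, Rank based routing in large server systems under extreme congestion, arXiv:2605.17677.

\bibitem{BBBK} R. Bekker, S. C. Borst, O. J. Boxma and O. Kella, Queues with workload-dependent arrival and service rates, \emph{Queueing Systems} 46 (2004), 537--556.

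\bibitem{BMV} S. Bhambay, A. Mukhopadhyay and T. Vasantam, The power of two choices with load comparison errors, \emph{Proc. ACM MobiHoc}, 2023.

\bibitem{BJP} T. Bonald, M. Jonckheere and A. Prouti\`ere, Insensitive load balancing, \emph{Proc. ACM SIGMETRICS/Performance}, 2004.

\bibitem{FC} S. Foss and N. Chernova, On the stability of a partially accessible multi-station queue with state-dependent routing, \emph{Queueing Systems} 29 (1998), 55--73.

\bibitem{GR} K. Gardner and R. Righter, Product forms for FCFS queueing models with arbitrary server-job compatibilities: an overview, \emph{Queueing Systems} 96 (2020), 3--51.

\bibitem{HW} S. Halfin and W. Whitt, Heavy-traffic limits for queues with many exponential servers, \emph{Operations Research} 29 (1981), 567--588.

\bibitem{LZ} Y. Luo and M. Zubeldia, Load balancing policies in heterogeneous systems: non-monotone stability and heavy-traffic optimality, arXiv:2510.14284.

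\bibitem{McF} D. McFadden, Econometric models of probabilistic choice, in \emph{Structural Analysis of Discrete Data with Econometric Applications}, MIT Press, 1981.

\bibitem{MT} S. Meyn and R. L. Tweedie, \emph{Markov Chains and Stochastic Stability}, 2nd ed., Cambridge University Press, 2009.

\bibitem{MD} M. Mitzenmacher and M. Dell'Amico, The supermarket model with known and predicted service times, \emph{IEEE Trans. Parallel Distrib. Syst.} 33 (2022).

\bibitem{MP} P. Moyal and O. Perry, Stability of parallel server systems, \emph{Operations Research} 70 (2022), 2456--2476. References are to the version arXiv:1904.10331.

\bibitem{PP} S. Pal and J. Pitman, One-dimensional Brownian particle systems with rank-dependent drifts, \emph{Ann. Appl. Probab.} 18 (2008), 2179--2207.

\bibitem{RR} G. O. Roberts and J. S. Rosenthal, General state space Markov chains and MCMC algorithms, \emph{Probability Surveys} 1 (2004), 20--71.

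\bibitem{WW} S. Walzer and M. Williams, A simple yet exact analysis of the MultiQueue, arXiv:2410.08714.

\end{thebibliography}

\end{document}
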